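# The Size of Final Hypotheses in Function-Learning with Additional Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every recursive function can be learnt in the limit when an upper bound on one of its indices is supplied. Jain, Martin and Stephan extended this to data taken from the complement of the graph, the undergraph or the overgraph, and they introduced learners whose hypotheses enumerate one of these three sets. This paper shows that such hypotheses have a price in size. A learner is given $N$ r.e. indices, one of which enumerates the required set, and must converge to a member of a pool of indices computed from this list. For hypotheses describing the graph, a pool of size $N$ suffices. For each of the other three types, with the graph as data, the least pool size is exactly $N(N+1)/2$. For a team of two learners, one of which must succeed, it is $\Theta(N\log\log N)$, and no team of fixed size achieves $O(N)$. The lower bounds hold for all four types of data.

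**Keywords.** Inductive inference; recursion theory; program size; team learning; learning with additional information.

**Mathematical Subject Classification.** 68Q32; 03D25.

## 1 Introduction to learning with a bound on the index

In Gold's model [5], a learner reads more and more data about a recursive function and has to settle on one correct program for it. No learner succeeds on all recursive functions. Freivalds and Wiehagen [4] showed that this changes when the learner is given an upper bound on an index of the function. The learner discards the programs below the bound that turn out to be wrong and combines the others.

Jain, Martin and Stephan [6] considered four sets describing a function $f$:

- the graph $E_f=\{(x,y):y=f(x)\}$;
- its complement $D_f=\{(x,y):y\ne f(x)\}$;
- the undergraph $L_f=\{(x,y):y<f(x)\}$;
- the overgraph $G_f=\{(x,y):y>f(x)\}$.

They proved that a bound on an index suffices whichever of these sets supplies the data [6, Proposition 15]. They also introduced $IJ$-learning, in which the data enumerate $I_f$ and the final hypothesis is an r.e. index of $J_f$, and they studied teams of such learners.

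The final hypothesis in their Proposition 15 names a subset of the $N$ indices below the bound, so it is one of up to $2^N$ possibilities. We ask how far this number can be reduced, for each type $J$ of hypotheses, when the $N$ candidates are themselves of type $J$. For $J=E$ the answer is $N$, and this is easy. For $J\in\{D,L,G\}$ and data of type $E$ we prove the following.

- One learner needs exactly $N(N+1)/2$ possible final hypotheses.
- A team of two needs $\Theta(N\log\log N)$.
- A team of three needs $\Omega(N\log^* N)$, and every team of fixed size needs superlinearly many.

The lower bounds hold for all data types. The upper bounds also hold for the pairs $DG$, $LG$, $GL$ and $GD$. Section 6 turns these counts into lengths in a Kolmogorov numbering. If $J_f$ is known to have an index of $n$ bits, the optimal worst-case length of the final hypothesis is $2n\pm O(1)$ for one learner and $n+\log\log n\pm O(1)$ for two.

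The closest earlier work is by Freivalds, Botuscharov and Wiehagen [3]. They required the final program for a function to be bounded in terms of the given bound, and showed that small bounding functions suffice in many Gödel numberings. This corresponds to $J=E$. Jain and Sharma [7] studied bounds on program size as additional information for language learning. For r.e. indices we know of no earlier superlinear lower bound on the number of final hypotheses, and of no upper bound better than the exponential one obtained by taking unions of candidates.

Three ideas come from elsewhere. Forcing mind changes is the standard diagonal method for learners and teams [2, 8]. The recursion in Section 3 and the scales in Section 5 are analogous to those for range queries [1]. Lemma 8 uses the strategy for Martin's game from Solovay's work on enumerating complexity [11]; see also [10, 12].

## 2 Pools of hypotheses

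Let $W_0,W_1,\ldots$ be an acceptable numbering of the r.e. sets of pairs. An *$I$-text* for $f$ is a listing of $I_f$, possibly with pauses. Learners are total recursive functions, and logarithms have base 2.

**Definition 1.** Let $I,J\in\{E,D,L,G\}$ and $k,N\ge1$. Consider a recursive function that assigns to each list $e_1,\ldots,e_N$ a *pool* of at most $M$ indices, together with $k$ learners that receive the list and an $I$-text. Require that whenever $f$ is recursive and $J_f$ is among $W_{e_1},\ldots,W_{e_N}$, on every $I$-text for $f$ some learner converges to an index of $J_f$ in the pool. The least $M$ for which this is possible is $\operatorname{pool}^{IJ}_k(N)$; it is $\infty$ if there is none.

The pool does not depend on the data, and the incorrect candidates may be arbitrary r.e. sets. The following notation is used throughout.

- The numbers $1,\ldots,N$ are called *nodes*. We write $X_i=W_{e_i}$ and $X_P=\bigcup_{i\in P}X_i$. The finite part of $X_i$ enumerated by stage $t$ is $X_{i,t}$.
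- The target is $Y=J_f$. The set of *correct* nodes is $C=\{i:X_i=Y\}$, and $Z=\{i:X_i\subseteq Y\}$.
- Pool members are called *tokens*. At any stage, a token is identified with the finite set it has enumerated so far.

From a text of any of the four types, each value $f(x)$ can be found in the limit. The next observation, in the spirit of [3], serves as the baseline.

**Proposition 2.** *$\operatorname{pool}^{IE}_k(N)=N$ for all $I$, $k$ and $N$.*

**Proof.** Taking $N$ distinct constant functions gives the lower bound.

For the upper bound, read from each $X_i$ a finite or infinite sequence whose $x$-th entry is the first $y$ found with $(x,y)\in X_i$. List the prefixes of these sequences one at a time, each after its own prefixes. They form a tree with at most $N$ leaves at every stage. Each leaf has a token that enumerates its graph. A new string extending a leaf inherits that leaf's token, and any other new string receives an unused token.

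At most $N$ tokens are used. After the last one is introduced, $f$ extends exactly one leaf, and its token follows $f$ forever. One learner can find this leaf in the limit. □

Call the pairs $ED$, $EL$, $EG$, $DG$, $LG$, $GL$ and $GD$ *refuting*.

**Lemma 3.** *Let $IJ$ be refuting. Given an $I$-text for $f$ and a finite list of r.e. indices containing one for $Y=J_f$, a learner can find $Z$ in the limit. It can also output a sequence of nodes almost all of which are correct.*

**Proof.** For the first six pairs, the complement of $J_f$ can be enumerated from the text. For $I=E$ this is clear. For $GL$, we have $(x,y)\notin L_f$ iff $(x,y+1)\in G_f$. For $LG$ and $DG$, we have $(x,y)\notin G_f$ iff $y=0$ or $(x,y-1)\in L_f$, and $L_f$ can be enumerated from $D_f$. So every node outside $Z$ is eventually refuted.

For $GD$, search for each pair $i,j$ for some $(x,y)$ in the text with $\{x\}\times\{0,\ldots,y-1\}\subseteq X_i\cup X_j$, and record the first $x$ found. Then $(x,f(x))\in X_i\cup X_j$. If $i\notin Z$ and $j\in C$, the search succeeds and $(x,f(x))\in X_i$. Thus $i\in Z$ iff $(x,f(x))\notin X_i$ for each of the finitely many recorded $x$. This can be decided in the limit.

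Finally, the text gives a pointwise convergent approximation to $Y$. At stage $t$, output a node $i$ for which $X_{i,t}$ agrees with this approximation on the longest initial segment of the first $t$ pairs. This length tends to infinity if $i\in C$ and is bounded otherwise. □

## 3 The Lower Bound

Fix $k$. Put $T_0(\mu)=1$ for $\mu\ge1$. Given $T_d$, put $T_{d+1}(\mu)=n_\mu$, where
$$n_1=1,\qquad n_{w+1}=(n_w+k)\,T_d\bigl(\mu(n_w+k)\bigr).$$
Since $T_k(\mu)\ge\mu$, we can define
$$\lambda_k(n)=\max\{\mu:T_k(\mu)\le n\},\qquad \Lambda_k(N)=\sum_{n=1}^N\lambda_k(n).$$

**Theorem 4.** *Let $J\in\{D,L,G\}$ and let $I$ be any data type. Then $\operatorname{pool}^{IJ}_k(N)\ge\Lambda_k(N)$. Here*
$$\Lambda_1(N)=\frac{N(N+1)}2,\qquad \Lambda_2(N)\ge(1-o(1))N\log\log N,\qquad \Lambda_3(N)=\Omega(N\log^*N),$$
*and $\Lambda_k(N)/N\to\infty$ for every fixed $k$.*

The diagonalization is stated separately, since it is used again in Section 6.

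**Lemma 5.** *Let $J\in\{D,L,G\}$. Given $N$, a pool of fewer than $\Lambda_k(N)$ indices, and $k$ learners that read $f(0),f(1),\ldots$, one can uniformly enumerate sets $X_1,\ldots,X_N$ with the following property. For some recursive $f$, the set $J_f$ is among the $X_i$, but no learner converges on $f$ to an index of $J_f$ in the pool.*

**Proof.** The idea is to lure many tokens into enumerating pairs that belong to only a few candidates. These candidates are then discarded, which makes the tokens useless.

*Strings and markers.* For $J\in\{L,G\}$, all strings and functions in this proof are $\{0,1\}$-valued. A string $\sigma$ *admits* a pair if that pair lies in $J_f$ for some $f$ extending $\sigma$. This is decidable, and an extension of $\sigma$ admits only pairs admitted by $\sigma$. A pair lies in $J_f$ iff all prefixes of $f$ admit it.

The *marker* $m_x$ is $(x,0)$ if $J\in\{D,L\}$, and $(x,1)$ if $J=G$. It is admitted by $\sigma$ whenever $x\ge|\sigma|$. Such a marker is *fresh* if it is in none of the $X_i$ so far. We need the following fact.

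> $(*)$ Suppose $\sigma$ admits all of a finite set $F$. Given finitely many markers $m_x\notin F$ with $x\ge|\sigma|$, one can find a proper extension of $\sigma$ that admits all of $F$ and none of these markers.

At the specified positions, use the value $0$, $0$ or $1$ for $J=D$, $L$ or $G$, respectively. At the other new positions, use a sufficiently large value, $1$ or $0$, respectively.

A token is *dead at $\sigma$* if it has already enumerated a pair not admitted by $\sigma$. It then differs from $J_f$ for every $f$ extending $\sigma$.

*Calls.* The construction consists of nested procedure calls. A call is made at $(P,\sigma)$, where $P$ is a set of nodes and $\sigma$ admits the current $X_P$. It enumerates only into sets $X_i$ with $i\in P$, and only pairs admitted by $\sigma$. It is allowed to run forever only if the team is *defeated*, meaning that the conclusion of the lemma holds. There are two kinds of result.

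- A *$j$-step* is a proper extension $\tau$ of $\sigma$ that admits the resulting $X_P$, such that at least $j$ learners change their minds between $\sigma$ and $\tau$.
- A *theft* consists of a nonempty set $Q\subseteq P$, the *thief*, and $w$ distinct tokens that were not dead at $\sigma$ when the call began. Each of these tokens contains a specified marker $m_x$, with $x\ge|\sigma|$, that lies in no $X_i$ with $i\notin Q$. The theft has *shape* $(|Q|,w)$ and *rate* $w/|Q|$.

By $(*)$, a $0$-step can always be produced. A theft for an inner call at $(P',\sigma')$, where $P'\subseteq P$ and $\sigma'$ extends $\sigma$, is also a theft for the outer call. So it can be passed upwards immediately.

To *discard the thief*, remove $Q$ from the nodes in use. Then use $(*)$ to extend the string so that it admits the contents of the remaining nodes and none of the specified markers. All stolen tokens are now dead.

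*Runs.* Suppose a procedure $S$ returns $j$-steps or thefts. To *run $S$ on $(Q,\sigma)$*, fix $i\in Q$, put $\tau=\sigma$, and repeat the following round.

> Call $S$ at $(Q,\tau)$. If it returns a theft, pass this upwards. Otherwise replace $\tau$ by the returned string. Enumerate into $X_i$ all of $X_Q$ and all pairs $(x,y)$ admitted by $\tau$ with $x,y<|\tau|$. Advance the enumeration of every token by one step.

If there are infinitely many rounds, the strings $\tau$ converge to a recursive function $f$. Every pair in $X_Q$ is admitted by all later strings, so $X_i=X_Q=J_f$. By the pigeonhole principle, at least $j$ learners change their minds infinitely often on $f$.

**Claim.** Let $0\le d\le k$ and $\mu,n\ge1$, and let $\mathcal E$ be a decidable set of shapes. Suppose $S$ can be called on any $n$ nodes and returns only $(k-d)$-steps or thefts with shape in $\mathcal E$. Then there is a procedure on any $nT_d(\mu)$ nodes that returns only thefts with shape in $\mathcal E$ or rate at least $\mu/n$.

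We use induction on $d$. For $d=0$, run $S$. If there are infinitely many rounds, all $k$ learners diverge and the team is defeated.

Assume the claim for $d$, and let $S$ produce $j$-steps, where $j=k-d-1$. Call a theft *sufficient* if it has shape in $\mathcal E$ or rate at least $\mu/n$. Sufficient thefts are always passed upwards. For $w=1,\ldots,\mu$, we construct a procedure $A_w$ on $nn_w$ nodes that returns a sufficient theft or a theft of shape $(n,w)$. The shape $(n,\mu)$ is sufficient, so $A_\mu$ proves the claim for $d+1$.

The procedure $A_1$ puts a fresh marker $m$ into one of its nodes and runs the $0$-step procedure. It stops when some token that was not dead at the start contains $m$. This gives a theft of shape $(n,1)$. If it never stops, then $m\in J_f$ and no token equals $J_f$, so the team is defeated.

Given $A_w$, define a procedure $S'$ on $n(n_w+k)$ nodes. At $(P,\sigma)$ it acts as follows.

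1. Let $H$ be the set of tokens that are conjectured on $\sigma$ by some learner and are not dead at $\sigma$. Thus $|H|\le k$.

2. Call $A_w$ at $\sigma$ on $nn_w$ nodes. If it returns a theft of shape $(n,w)$ involving a member of $H$, discard the thief and repeat with the remaining nodes and the extended string. Each repetition kills another member of $H$, so there are at most $k$ repetitions and enough nodes remain. Unless a sufficient theft has occurred or the team is defeated, we obtain a thief $Q$ of size $n$ with $w$ stolen tokens outside $H$.

3. Return to the original string $\sigma$, which still admits all of $X_P$, including the contents of the discarded nodes. Put all of $X_P$ and a fresh marker $m$ into a node of $Q$. Run $S$ on $(Q,\sigma)$, and make two checks after each round.
   - If at least $j+1$ learners have changed their minds since $\sigma$, return the current string.
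   - Otherwise, if a token in $H$ contains $m$, return the theft by $Q$ of this token and the previous $w$ tokens.

A string returned in item 3 is a $(j+1)$-step, because it admits $X_Q=X_P$. A theft returned by the second check has shape $(n,w+1)$. Indeed, the new token differs from the previous $w$, and no node outside $Q$ has enumerated anything since item 2.

Suppose the run in item 3 has infinitely many rounds. Then $j$ learners diverge, and the others never change the conjectures they made on $\sigma$. Each such conjecture is outside the pool, or dead at $\sigma$, or a member of $H$ that omits $m\in J_f$. So the team is defeated.

Thus $S'$ returns $(k-d)$-steps, sufficient thefts, or thefts of shape $(n,w+1)$. Apply the induction hypothesis to $S'$, with $n'=n(n_w+k)$ and $\mu'=\mu(n_w+k)$. Since $\mu'/n'=\mu/n$, the resulting procedure is the required $A_{w+1}$. It uses $n'T_d(\mu')=nn_{w+1}$ nodes. This proves the claim.

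*The main construction.* Apply the claim with $d=k$, $n=1$, $\mathcal E=\emptyset$ and the $0$-step procedure. It shows that $T_k(\mu)$ nodes suffice to obtain a theft of rate at least $\mu$, unless the team is defeated.

Start with empty sets and the empty string. While $r>0$ nodes remain, obtain a theft of rate at least $\lambda_k(r)$ and discard its thief. Dead tokens are never stolen again. Since $\lambda_k$ is nondecreasing, a thief of size $p$ accounts for at least
$$p\lambda_k(r)\ge\lambda_k(r)+\cdots+\lambda_k(r-p+1)$$
new tokens. If all calls halted, the pool would contain at least $\Lambda_k(N)$ tokens. Hence some call runs forever, and the team is defeated. □

**Proof of Theorem 4.** An $I$-text can be generated from the values of $f$, so it suffices to consider learners that read these values. Suppose the pools have fewer than $\Lambda_k(N)$ members. For each list $e_1,\ldots,e_N$, apply Lemma 5 to its pool and to the learners supplied with that list. By the $N$-ary recursion theorem, some list satisfies $W_{e_i}=X_i$ for all $i$. The team fails on this list.

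It remains to estimate $\Lambda_k$. We have $T_1(\mu)=1+k(\mu-1)$, so $\lambda_1(n)=n$.

For $k\in\{2,3\}$, the recursion defining $T_2(\mu)$ gives $n_{w+1}\le k\mu(n_w+k)^2\le48\mu n_w^2$. Therefore
$$T_2(\mu)\le(48\mu)^{2^{\mu-1}},$$
and $\lambda_2(n)\ge(1-o(1))\log\log n$.

For $k=3$, each step of the recursion defining $T_3(\mu)$ increases $\mu(n_w+3)$ by at most three exponentials. So $T_3(\mu)$ is bounded by a tower of twos of height $O(\mu)$, and $\lambda_3(n)=\Omega(\log^*n)$.

For every $k$, the function $\lambda_k$ is nondecreasing and unbounded. Summation gives all the assertions. □

## 4 One Learner

The bound of Theorem 4 is exact for $k=1$. The construction uses $N-r+1$ tokens for those targets that contain exactly $r$ of the candidates.

**Lemma 6.** *From indices for $X_1,\ldots,X_N$ one can uniformly enumerate $N(N+1)/2$ tokens and compute, for each nonempty set of nodes, a sequence of tokens with the following property. If $Y$ is among the $X_i$, then the sequence for $Z=\{i:X_i\subseteq Y\}$ converges to a token enumerating $Y$.*

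**Proof.** For each $r\in\{1,\ldots,N\}$, carry out a separate construction with $N-r+1$ initially empty tokens. They are always held by distinct nodes, and a token held by $i$ is contained in the current $X_{i,t}$. Only $r-1$ nodes hold nothing, so every set of $r$ nodes holds at least one token.

At each stage $t$, examine one set $P$ of $r$ nodes, so that each such set is examined infinitely often. Let $u$ be the stage of the last action of $P$, initially $0$. The set $P$ *acts with node $i$* if $i$ is the least member of $P$ such that $X_{i,t}$ contains

- $X_{h,u}$ for every $h\in P$, and
- every token held by a member of $P$.

If there is no such node, nothing happens. An action proceeds as follows.

1. Suppose the previous action of $P$ had node $j$ and token $V$, that $j$ still holds $V$, and that $i$ holds either nothing or a token contained in $X_{j,t}$. Then $i$ and $j$ exchange what they hold.
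2. Otherwise, if $i$ holds nothing, it takes a token from another member of $P$.
3. The token now held by $i$ is enlarged to $X_{i,t}$. This is the *token of the action*.

These rules preserve the invariants. The sequence for $P$ gives, at each stage, the token of its latest action, or a default token before the first action.

Fix $Y$ and consider the construction for $r=|Z|$. If $P$ acts infinitely often with node $i$, then $X_h\subseteq X_i$ for all $h\in P$. If also $i\in Z$, then $P\subseteq Z$, and hence $P=Z$.

Consequently, from some stage on, every action of a set $P\ne Z$ has both its current node and its previous node outside $Z$. Such an action neither brings a token into $Z$ nor enlarges a token held in $Z$. It may remove a token by rule 2, but this can happen only finitely often. So eventually only the actions of $Z$ affect the tokens held in $Z$.

The set $Z$ acts infinitely often. Otherwise, $u$ and the tokens held in $Z$ would eventually be fixed. All sets to be contained would be finite subsets of $Y$, and a correct node would cause another action.

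Consider two consecutive late actions of $Z$, with nodes $j$ and $i$. After the first, every token held in $Z$ is contained in the current $X_j$. Nothing changes these tokens or their holders before the second action, so rule 1 applies. Therefore all late actions use the same token $V$.

This token stays in $Z$, so it enumerates a subset of $Y$. It contains $X_{h,u}$ for $h\in C$ and arbitrarily large $u$, so it enumerates $Y$. The total number of tokens is $\sum_{r=1}^N(N-r+1)=N(N+1)/2$. □

**Theorem 7.** *For every refuting pair $IJ$, $\operatorname{pool}^{IJ}_1(N)=N(N+1)/2$.*

**Proof.** The learner finds $Z$ in the limit by Lemma 3 and follows the corresponding sequence from Lemma 6. Theorem 4 gives the lower bound. □

## 5 Teams of Two

A second learner reduces the pool to almost linear size. Two lemmas prepare the construction. The first adapts the strategy for Martin's game [11, 12] to finitely many, possibly infinite, sets.

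**Lemma 8.** *Given $q,a\ge1$ and a list of at most $qa$ r.e. sets, one can uniformly enumerate $q(q+1)/2$ sets that include every set occurring at least $a$ times in the list.*

**Proof.** Pad the list to $qa$ sets. Arrange initially empty tokens in rows of sizes $0,1,\ldots,q$. Each token has a *base* of $a$ nodes and is contained in $X_i$ for every $i$ in its base. Bases in the same row are disjoint.

Examine each set $P$ of $a$ nodes infinitely often. The bases in the largest row cover all nodes. So there is a least $r$ such that the row of size $r$ has a token $V$ whose base meets $P$; choose the first such token. Let $u$ be the stage of the last action of $P$, initially $0$. If
$$V\cup\bigcup_{h\in P}X_{h,u}\subseteq X_{i,t}\quad\text{for all }i\in P,$$
then $P$ acts. It enlarges $V$ to the left-hand side, gives it base $P$, and moves it to the row of size $r-1$. The two rows exchange sizes, and the minimality of $r$ keeps the bases in each row disjoint.

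Let $C$ be the set of all nodes enumerating $Y$, and assume $|C|\ge a$. If $P$ acts infinitely often, all its members enumerate the same set. So eventually every acting set is contained in $C$ or disjoint from it.

Suppose there are only finitely many actions inside $C$. From some stage on, no token acquires a base meeting $C$. The tokens whose bases meet $C$ therefore eventually stop changing, and they are finite subsets of $Y$. But then every $P\subseteq C$ of size $a$ acts again, a contradiction.

Hence some $P\subseteq C$ acts infinitely often with the same token, and this token enumerates $Y$. □

**Lemma 9.** *Given $s\ge1$, one can compute at each stage a partition of the nodes into blocks of size at most $s$, such that the following holds for every $Y$ among the $X_i$.*

1. *If $|C|\le s$, then from some stage on one fixed block contains $C$.*
2. *If $|C|>s$, then from some stage on every block meeting $C$ is contained in $C$.*

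**Proof.** A pair $\{i,j\}$ *fires* at stage $t$ if $X_{i,u}\subseteq X_{j,t}$ and $X_{j,u}\subseteq X_{i,t}$, where $u$ is its previous firing stage, initially $0$. It fires infinitely often iff $X_i=X_j$.

Let $\Gamma(u,t)$ be the graph of pairs that fired at a stage in $(u,t]$. The block of $i$ at stage $t$ is its component in $\Gamma(u,t)$, for the least $u\le t$ that makes this component have size at most $s$. Any other node of this component has the same components as $i$ for all $u'\le u$. So the blocks form a partition.

For each fixed $u$, the graph $\Gamma(u,t)$ eventually equals $\Gamma(u,\infty)$. The set $C$ is connected in every $\Gamma(u,\infty)$, and it is a component of $\Gamma(u_0,\infty)$ for some $u_0$.

If $|C|\le s$, take the least $u$ for which the component containing $C$ in $\Gamma(u,\infty)$ has size at most $s$. This component is the eventual block. If $|C|>s$, the parameter $u$ of each node in $C$ eventually exceeds $u_0$, so its block lies in $C$. □

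**Theorem 10.** *For every refuting pair $IJ$, $\operatorname{pool}^{IJ}_2(N)=\Theta(N\log\log N)$.*

**Proof.** The lower bound is in Theorem 4. For the upper bound, let $N\ge2$ and put
$$s_0=1,\qquad q_w=\max\{2,\lfloor s_w^{1/6}\rfloor\},\qquad s_{w+1}=q_ws_w.$$
Let $\ell$ be least with $s_\ell\ge N$. Since $s_{w+1}\ge\max\{2s_w,s_w^{7/6}/2\}$, we have $\ell=O(\log\log N)$.

At each *scale* $w=0,\ldots,\ell$, use the partitions of Lemma 9 for $s=s_w$, together with $514N$ initially empty tokens. The pool thus has $514N(\ell+1)$ members. A block is *opened* when it appears in the partition and *closed* when it disappears. Closings at a stage precede openings. We maintain the following invariant at each scale.

> When a block is opened, each of its nodes $i$ owns 514 tokens, all contained in the current $X_i$.

*Jobs.* Consider a newly opened block $B$. Let $F_i$ be the union of the tokens owned by $i$ at that moment. Define the *view* of $i\in B$ by
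$$R_t(i)=\{h\in B:F_h\subseteq X_{i,t}\}.$$
It contains $i$ and grows with $t$. Each node designates 257 of its tokens as *loans* and the other 257 as *slots*. Slots are never enlarged while the block is open.

A *job* consists of an r.e. set $U$, a previously unused loan $V$ of a node $p$, and a set $R\subseteq B$ such that $F_h\subseteq X_p$ for all $h\in R$. Let $u$ be the stage of its last update, initially $0$, and let $U_u$ be the part of $U$ enumerated by then. At each stage $t$, the jobs in turn look for a node $i\in R$ such that

- $V\cup U_u\subseteq X_{i,t}$, and
- $i$ has a slot not occupied by another job.

If a job finds one, it is *updated*. It leaves its old slot, occupies this slot, and enumerates $U_u$ into $V$.

When the block closes, each job that occupies a slot exchanges its loan with that slot. The loan is contained in $X_i$, where $i$ owns the slot. The slot is contained in $F_i\subseteq X_p$. So the invariant is restored.

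We will use the following property.

> $(**)$ Suppose the block stays open forever, $U=Y$ and $F_p\subseteq Y$. If some correct node in $R$ has a slot available to the job at every stage, then the loan $V$ enumerates $Y$.

Indeed, $V\subseteq F_p\cup U\subseteq Y$. If the updates stopped, $V\cup U_u$ would be a fixed finite subset of $Y$. All correct nodes would eventually contain it, causing another update. So there are infinitely many updates, and $V\supseteq U$.

*The union job.* One loan and one slot of every node are reserved for a single job, which uses no others. This job starts when some node $p$ first has view $B$. It uses the reserved loan of $p$, with $U=X_B$ and $R=B$.

If $B$ stays open and $C\subseteq B\subseteq Z$, the correct nodes eventually have view $B$. So the job starts, and by $(**)$ its token enumerates $Y$.

*The club jobs.* At a scale $w\ge1$, put $a=s_{w-1}$ and $q=q_{w-1}$. Then $|B|\le qa$ and $q^6\le64a$. Apply Lemma 8 to the sets $X_i$ with $i\in B$, obtaining a *covering list* of at most $q^2$ sets. Apply Lemma 6 to that list, obtaining at most $q^4$ *auxiliary sets*. Neither collection is part of the pool.

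Whenever $a$ nodes of $B$ have a common view $R$, found a *club* on them, unless one of them already belongs to a club whose view has size greater than $|R|-a/2$. The view of a club is fixed at its founding and contains all its members.

The views of successive clubs containing a given node increase in size by at least $a/2$. So each node joins at most $2q$ clubs, and there are at most $2q\cdot qa/a=2q^2$ clubs.

For each club and each auxiliary set $U$, start a job for $U$. It uses an unreserved loan of a club member, and $R$ is the club's view. The total number of these jobs is at most
$$2q^6\le128a.$$
A club has $256a$ unreserved loans, so an unused one is always available.

Suppose $B$ stays open, $C\subseteq B$ and $|C|\ge a$. All correct nodes eventually have the view
$$R^*=\{h\in B:F_h\subseteq Y\},$$
which contains $C$. Call a club *good* if its view $R$ satisfies $R\subseteq R^*$ and $|R^*\setminus R|<a/2$.

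A good club exists. To see this, take $a$ correct nodes after their views have stabilized. Either a club is founded on them, or one of them belongs to a club whose view has size greater than $|R^*|-a/2$. That view was once the view of a correct node, so it is contained in $R^*$.

Every member $p$ of a good club has $F_p\subseteq Y$. The club's view contains more than $a/2$ correct nodes, and these have more than $128a$ unreserved slots. So $(**)$ applies to each job of this club whose auxiliary set is $Y$.

*The learners.* By Lemma 3, both learners have an approximation to $Z$ and a sequence of nodes $i_t$ that are eventually correct. Let $B_w$ be the current block of $i_t$ at scale $w$. Let $v<\ell$ be largest such that $B_0,\ldots,B_v$ are all contained in the current approximation to $Z$. A learner outputs a default token whenever something it needs is undefined.

If $s_w<|C|$, then eventually $B_w\subseteq C\subseteq Z$. If $s_w\ge|C|$, then $B_w$ eventually is a fixed block containing $C$. Also $B_0=\{i_t\}$. Hence $v$ is eventually defined and constant. Its final value satisfies $|C|\le s_{v+1}$, since either $v+1=\ell$ or eventually $B_{v+1}\not\subseteq Z$.

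The first learner outputs the token of the union job of $B_v$. If $|C|\le s_v$, this block stabilizes and $C\subseteq B_v\subseteq Z$. So the first learner succeeds.

The second learner works in $B_{v+1}$. If $|C|>s_v$, this block stabilizes and contains more than $a=s_v$ correct nodes. Its covering list therefore contains $Y$. By Lemmas 3 and 6, the learner finds in the limit an auxiliary set equal to $Y$. It also finds $R^*$, as the limit of $R_t(i_t)$, and thus the first good club. It outputs the token of the job for that club and that auxiliary set. By $(**)$, the second learner succeeds. □

## 6 Bounds on the Index as Additional Information

A numbering is a *Kolmogorov numbering* if, for every uniformly r.e. family $Y_0,Y_1,\ldots$, there are a recursive $h$ and a constant $c_0$ with $W_{h(x)}=Y_x$ and $h(x)<c_0(x+1)$. Such numberings exist [9]. The next result shows that the bounds above apply to the actual length of the final index.

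**Theorem 11.** *Fix a Kolmogorov numbering. Suppose the learners receive an $I$-text for a recursive $f$ and a number $n\ge2$ such that $J_f$ has an index below $2^n$.*

1. *If $J=E$, one learner can always converge to a correct index of length at most $n+O(1)$.*
2. *If $IJ$ is refuting, one learner can achieve length $2n+O(1)$, and a team of two can achieve length $n+\log\log n+O(1)$.*
3. *If $J\in\{D,L,G\}$, then for every $I$ and every team of $k$ learners there is a constant $c$ with the following property. For every $n\ge c$ there are such an $f$ and an $I$-text on which no learner converges to a correct index below $\Lambda_k(2^{n-c})-1$.*

*In particular, both bounds in item 2 are optimal up to an additive constant, and for $J\ne E$ no team of fixed size achieves $n+O(1)$.*

**Proof.** For items 1 and 2, take the indices below $2^n$ as candidates. The constructed pools have sizes $O(2^n)$, $O(4^n)$ and $O(2^n\log n)$, respectively. In each case, concatenate the pools for all $n$ into one family. The bounds grow geometrically, so the positions of the members of the $n$-th pool obey the same bounds. Translating into the Kolmogorov numbering costs a constant factor.

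For item 3, take any $b\ge1$ and $\nu\ge0$. Apply Lemma 5 with $N=2^\nu$, with the pool of all indices below $\Lambda_k(N)-1$, and with the learners supplied with $n=\nu+2b$ and a text generated from the values of $f$.

Put all resulting sets into one family, placing $X_{i+1}$, for $0\le i<2^\nu$, at position
$$2^b\bigl(2(2^\nu+i)+1\bigr).$$
These positions are distinct, and the unused positions receive the empty set. The sets for $b,\nu$ then have indices below $c_0\,2^{b+\nu+2}$, where $c_0$ does not depend on $b$ or $\nu$.

Fix $b$ with $2^b\ge4c_0$. For every $\nu$, all these indices are below $2^{\nu+2b}=2^n$. So the additional information is true for the function that defeats the team, and item 3 holds with $c=2b$. The final assertion follows from the estimates in Theorem 4. □

**Remark 12.** The same bounds hold for learning r.e. languages from informant, that is, from positive and negative data. An informant gives both conclusions of Lemma 3, and the upper bounds use nothing else about the target. The lower bounds follow from the case $J=L$, since an informant for $L_f$ can be generated from the values of $f$.

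## 7 Conclusion

A list of candidates makes every recursive function learnable from its graph, whichever of the four types of hypotheses is used. The size of the final hypothesis, however, depends on the type. For graphs, no more hypotheses than candidates are needed. For undergraphs, overgraphs and complements of graphs, one learner needs exactly $N(N+1)/2$, which doubles the length of an index in the worst case. A second learner reduces the number to $\Theta(N\log\log N)$, and no fixed number of learners makes it linear.

Two matters are not settled here. For refuting pairs and $k\ge3$, the pool size lies between $\Lambda_k(N)$ and $O(N\log\log N)$; we do not know whether the lower bound has the right order. For the pairs $DD$, $DL$, $LD$, $LL$ and $GG$, only the lower bounds are claimed.
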